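# Sharp Consensus Rates of Continuous-Time Distributed Stochastic Gradient Algorithms over $(\delta,T_c)$-Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous-time distributed stochastic gradient algorithms converge over a balanced time-varying digraph whose $(\delta,T_c)$-graph is strongly connected. This graph consists of the links that gather weight at least $\delta$ in every time window of length $T_c$. We ask how much is gained when it is better than merely connected. For fixed $\delta$ and every prescribed graph $H$ of such links, we determine the worst-case consensus rate up to a constant factor. The rate is governed by the vertex separation numbers of $H$ rather than by its spectral gap. With $n$ agents, the number of windows needed to halve the disagreement is of order $n^2$ for a path or a star, $n^{1+1/d}$ for a $d$-dimensional grid, and $n$ for an expander or the complete graph. We also determine the worst-case mean-square disagreement under Brownian gradient noise, up to logarithmic factors for every $H$ and up to constants for these families. Its noise part grows at least like $\ln n$ for every $H$.

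## I. Introduction

In distributed optimization, agents minimize a sum of private functions by combining gradient steps with local averaging. Unequal gradients and gradient noise push their states apart, and the network must bring them back together. The speed at which it does so sets the network constants in the error bounds.

In discrete time, Nedić, Olshevsky, Ozdaglar and Tsitsiklis [1] proved that doubly stochastic averaging, with positive weights bounded below, needs $\mathcal O(n^2)$ connectivity windows. Their bound is tight on a cycle, but it does not depend on the shape of the graph. For periodic gossip, the rate is known to depend on the order of the links [2], and cyclic orders can be much slower than random ones in coordinate descent [3]. For fixed graphs, the disagreement caused by noise is described by effective resistances and hitting times [4].

In continuous time, consensus over balanced and related networks is studied in [5], [6]. Sun, Lu and Yu [7] recently analyzed a distributed gradient algorithm driven by Brownian motion, assuming that the graph is balanced and its $(\delta,T_c)$-graph is strongly connected. The network enters their estimates through a mixing rate $\lambda<1$. The explicit value quoted for this setting in [8, Lemma 9] is superexponentially close to one in $n$. Methods based on the time-averaged graph, such as observability estimates [9] and anchored Nash inequalities [10], require an upper bound on the weights, which the model of [7] does not have.

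This leaves a natural question: **what does the shape of the $(\delta,T_c)$-graph guarantee?** For example, if every pair of agents communicates in every window, do a bounded number of windows suffice?

We determine the worst-case rate for every graph. In the example just mentioned, the answer is $\Theta(n)$ windows. Pairwise averaging can rearrange the agents' values while dissipating very little variance, so that each prescribed link is used only when its two ends nearly agree. A related effect appears in thermodynamics [11]. Our main tool is a lower bound on the variance that any such rearrangement must dissipate. It uses the monotonicity of sums of sorted states, as in [5]. The matching construction uses Gao's inequality for products of projections [12], and the noise estimate adapts the spectral profile method [13].

Sections II and III give the preliminaries and the problem. Section IV states and proves the main results, Section V evaluates them on examples, and Section VI concludes. The lemmas are proved in Section VII.

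## II. Preliminaries

### A. Mathematical preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_S$ for the spectral norm. Let $e_i$ be the $i$th coordinate vector, $J=\mathbf 1_n\mathbf 1_n^T/n$, and $z_+=\max(z,0)$. The Lebesgue measure of $I\subset\mathbb R$ is $|I|$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We use Banach's indicatrix formula: a continuous function $y$ on a compact interval has total variation $\int_{\mathbb R}\#\{t:y(t)=s\}\,ds$. We also use two known inequalities.

**Lemma 1 (weighted Hardy inequality [14]).** For $\mu_1,\dots,\mu_R>0$ and real $d_1,\dots,d_R$,
$$\sum_{r=1}^R\mu_r\Big(\sum_{s=r}^R d_s\Big)^2\le 4\max_r\big\{(\mu_1+\dots+\mu_r)(R-r+1)\big\}\sum_{r=1}^R d_r^2 .$$

**Lemma 2 ([12]).** For orthogonal projections $A_1,\dots,A_R$ and any vector $\zeta$,
$$\|\zeta\|^2-\|A_R\cdots A_1\zeta\|^2\le4\sum_{r=1}^R\|\zeta-A_r\zeta\|^2 .$$

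### B. Graph theory

Let $\mathcal G(t)$ be a digraph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, with piecewise continuous weights $a_{ij}(t)\ge0$ and Laplacian $L(t)$. It is *balanced* if $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for all $i$ and $t$. Following [7], $(j,i)$ is a *$(\delta,T_c)$-edge* if $\int_t^{t+T_c}a_{ij}(s)ds\ge\delta$ for all $t\ge0$. We fix $\delta,T_c>0$ and put $\underline\delta=\min(\delta,1)$.

**Definition 1.** Let $H$ be a connected undirected graph on $\mathcal V$. We call $\mathcal G(t)$ *$H$-admissible* if it is balanced and each edge of $H$ is a $(\delta,T_c)$-edge in at least one direction.

Every network allowed in [7] is $H$-admissible, with $H$ obtained from its $(\delta,T_c)$-graph by forgetting directions.

Let $\Phi(t,s)$ be the transition matrix of
$$\dot\chi(t)=-L(t)\chi(t),\qquad \chi(t)\in\mathbb R^n.\tag{1}$$
Balance makes $\Phi(t,s)$ doubly stochastic. Hence $\sum_i\chi_i$ is constant, and $\sum_i\phi(\chi_i)$ is non-increasing for every convex $\phi$. The sum of the $k$ largest coordinates of $\chi$ is also non-increasing.

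**Definition 2.** For an ordering $\pi=(v_1,\dots,v_n)$ of $\mathcal V$ and $1\le j<n$, let $w_j(\pi)$ be the number of vertices among $v_1,\dots,v_j$ that have an $H$-neighbor among $v_{j+1},\dots,v_n$. Put $j^*=\min(j,n-j)$. For integers $N\ge1$, define
$$\tau_N=\max_\pi\max_{k\ge1}\ k\sum_{j:\ k\le j^*\le N}\frac1{w_j(\pi)},\qquad \tau=\tau_n,\qquad \rho=\max_\pi\sum_{j=1}^{n-1}\frac1{w_j(\pi)},$$
$$\hat\tau=\sum_{r=0}^{\lceil\log_2n\rceil}\tau_{2^r},\qquad \hat\rho=\sum_{r=0}^{\lceil\log_2n\rceil}2^{-r}\tau_{2^r}.$$

The $w_j(\pi)$ are the vertex separation numbers, and $\min_\pi\max_jw_j(\pi)$ is the pathwidth of $H$ [15]. We have $1\le w_j\le j$. The sequence $\tau_N$ is non-decreasing, is at least $1$, and equals $\tau$ for $N\ge n$.

For $2\le N\le n$, take $k=\lceil N/4\rceil$ and keep only the terms $k\le j\le N-k$. There are at least $(N-1)/2$ of them, each at least $1/(N-1)$. Thus
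$$\tau_N\ge N/8\qquad(1\le N\le n).\tag{2}$$
Also $\rho\ge\ln n$ and $\tau_N\le N\rho$. It follows that
$$\hat\tau\le C\tau\ln n,\qquad\hat\rho\le C\rho\ln n.\tag{3}$$

## III. Problem formulation

The agents seek a minimizer of $f=\sum_if_i$ on $\mathbb R^m$ by the algorithm of [7]:
$$dx_i=\sum_{j=1}^na_{ij}(t)(x_j-x_i)\,dt-\eta_t\big(\nabla f_i(x_i)\,dt+g_i(t)\,dB_i(t)\big).\tag{4}$$
Here the $B_i$ are independent scalar Brownian motions, the initial states are deterministic, and $\eta_t=\beta(t+1)^{-a}$ with $\beta>0$ and $0<a\le1$.

**Assumption 1.** Each $f_i$ is convex and twice continuously differentiable. Its gradient is Lipschitz and satisfies $\|\nabla f_i\|\le M$, where $M>0$.

**Assumption 2.** Each $g_i:[0,\infty)\to\mathbb R^m$ is deterministic and measurable, with $\|g_i(t)\|\le K$.

The analysis in [7] rests on two network estimates. The first is
$$\big|[\Phi(t,s)]_{ij}-1/n\big|\le\mathcal C\lambda^{t-s},\qquad t\ge s\ge0.\tag{5}$$
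Let $\lambda_H$ be the infimum of those $\lambda>0$ for which every $H$-admissible graph satisfies (5) with some $\mathcal C$.

The second estimate bounds the distance from $x_i$ to $\bar x=\frac1n\sum_jx_j$. Define
$$\mathcal D_H=\sup\ \limsup_{t\to\infty}\ \eta_t^{-2}\max_i\mathbb E\|x_i(t)-\bar x(t)\|^2,$$
where the supremum is over all $H$-admissible graphs and all data satisfying Assumptions 1 and 2. Our goal is to determine $\lambda_H$ and $\mathcal D_H$.

## IV. Main results

**Theorem 1.** For every connected graph $H$,
$$\frac{c\,\underline\delta}{\tau}\le1-\lambda_H^{T_c}\le\frac{10}{\tau}.$$
More precisely:

(a) Every $H$-admissible graph satisfies $\|\Phi(t+T_c,t)-J\|_S\le1-c\underline\delta/\tau$ for all $t\ge0$.

(b) For some undirected, $T_c$-periodic, $H$-admissible graph, $\Phi(T_c,0)-J$ has spectral radius at least $1-10/\tau$.

**Theorem 2.** For every connected graph $H$,
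$$c\big(M^2T_c^2\tau^2+K^2T_c\rho\big)\le\mathcal D_H\le C\Big(\frac{M^2T_c^2\hat\tau^2}{\underline\delta^2}+\frac{K^2T_c\hat\rho}{\underline\delta}\Big).$$

Since $\tau\le n^2$, Theorem 1 contains the continuous-time analogue of the bound in [1]. It also identifies exactly the families of graphs $H$ for which that order can be improved. Since $\tau\ge n/8$ and $\rho\ge\ln n$, no choice of $H$ or $\delta$ gives a guarantee independent of $n$. By (3), the two sides of Theorem 2 differ by at most logarithmic factors for fixed $\delta$. They have the same order for all the families in Section V.

**Remark 1.** The graph in Theorem 1(b) has at most one active link at a time. If $T_c$ is large enough, its weights can be taken in $\{0,1\}$. It may use links outside $H$, as the model allows, but it does not need them for a path, a star or a complete graph.

We need three lemmas. Fix a window $[t_0,t_1]$ of length $T_c$ and a solution $\chi$ of (1) for an $H$-admissible graph. Let $y_1(t)\ge\dots\ge y_n(t)$ be its sorted coordinates, and set
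$$U(s,t)=\sum_i(\chi_i(t)-s)_+,\qquad\Delta(s)=U(s,t_0)-U(s,t_1)\ge0,$$
$$V=\|\chi(t_0)-J\chi(t_0)\|^2,\qquad D=\|\chi(t_0)\|^2-\|\chi(t_1)\|^2 .$$
For $z\le y_n(t_0)$ we have $\Delta(z)=0$ and $\int_z^\infty U(s,t)ds=\frac12\sum_i(\chi_i(t)-z)^2$. Therefore
$$\int_{\mathbb R}\Delta(s)\,ds=D/2.\tag{6}$$
Thus $\Delta$ records the levels at which variance is dissipated. The first lemma bounds the cost of using a link across an interval of values, and the cost of moving agents across it.

**Lemma 3.** Let $I$ be a bounded open interval.

(a) If $\{i,j\}$ is an edge of $H$, and $\chi_i\ge\sup I$ and $\chi_j\le\inf I$ throughout the window, then $\int_I\Delta\ge\delta|I|^2/2$.

(b) Suppose that at least $\nu>0$ agents each take every value in $I$ during the window, and that at most $\kappa$ of the functions $y_k$ enter $I$. Then
$$\int_I\Delta\ge\frac{\nu}{4\kappa}|I|^2 .$$
The second hypothesis holds whenever at most $\kappa$ agents enter $I$.

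*Proof.* See Appendix A.

**Lemma 4.** (a) We have $D\ge c\underline\delta V/\tau$.

(b) If $\chi(t_0)$ is a probability vector and $N$ is an integer with $NV\ge32$, then $D\ge c\underline\delta V/\tau_N$.

*Proof.* See Appendix B.

The proofs of these two lemmas use only the weights inside the window.

**Lemma 5.** Let $0<\varepsilon<1$, fix an ordering $\pi$, and label the agents so that $\pi=(1,\dots,n)$. There is an undirected, $T_c$-periodic, $H$-admissible graph whose weights vanish on $[\varepsilon T_c,T_c)$, such that $W=\Phi(T_c,0)$ is symmetric positive semidefinite and
$$\zeta^T(I_n-W)\zeta\le5\sum_{j=1}^{n-1}w_j(\pi)(\zeta_j-\zeta_{j+1})^2\qquad\text{for all }\zeta\in\mathbb R^n.\tag{7}$$

*Proof.* See Appendix C.

**Proof of Theorem 1.** For $\chi(t_0)\perp\mathbf 1_n$, Lemma 4(a) gives $\|\chi(t_1)\|^2\le(1-c\underline\delta/\tau)\|\chi(t_0)\|^2$. This proves (a). Iterating over windows gives $\lambda_H^{T_c}\le1-c\underline\delta/\tau$.

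For (b), choose $\pi$ and $k$ attaining $\tau$, and apply Lemma 5. Put $\sigma=\sum_{j=k}^{n-k}1/w_j=\tau/k$. Take $\zeta\perp\mathbf 1_n$ with $\zeta_j-\zeta_{j+1}=1/w_j$ for $k\le j\le n-k$, and with all other consecutive differences zero. Its first $k$ entries exceed its last $k$ entries by $\sigma$, so $\|\zeta\|^2\ge k\sigma^2/2$. By (7), the largest eigenvalue $\alpha$ of $W$ on $\mathbf 1_n^\perp$ satisfies
$$1-\alpha\le\frac{5\sigma}{k\sigma^2/2}=\frac{10}\tau.\tag{8}$$
Since $\|\Phi(lT_c,0)-J\|_S=\alpha^l$ for every integer $l\ge1$, (5) forces $\lambda^{T_c}\ge\alpha$. ∎

**Proof of Theorem 2.** For an agent $i$, put $q(t,s)=\Phi(t,s)^Te_i-\mathbf 1_n/n$. Variation of constants in (4) gives
$$x_i(t)-\bar x(t)=\sum_jq_j(t,0)x_j(0)-\sum_j\int_0^t\eta_sq_j(t,s)\big(\nabla f_j(x_j(s))\,ds+g_j(s)\,dB_j(s)\big).\tag{9}$$
By Theorem 1(a), $q(t,s)$ decays exponentially in $t-s$.

*Upper bound.* The probability vector $\chi(\sigma)=\Phi(t,t-\sigma)^Te_i$ solves $\dot\chi=-L(t-\sigma)^T\chi$ on $[0,t]$. By balance, $L^T$ is the Laplacian of the graph with all arcs reversed. Lemma 4 therefore applies to $\chi$ on each window in $[0,t]$.

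Let $V_l=\|q(t,t-lT_c)\|^2$ for $0\le l\le t/T_c$. This sequence is non-increasing and at most $1$. If $V_l\in(2^{-r-1},2^{-r}]$ and $V_{l+1}$ is defined, Lemma 4(b) gives
$$V_{l+1}\le(1-c\underline\delta/\tau_{2^{r+6}})V_l.$$
Hence at most $C\tau_{2^{r+6}}/\underline\delta$ indices $l$ have $V_l$ in that range. Use $\|q\|_1\le\min(2,\sqrt n\|q\|)$, the monotonicity of $\|q(t,t-\sigma)\|$ in $\sigma$, and $\tau_N=\tau$ for $N\ge n$. We obtain
$$\int_0^t\|q\|_1ds\le\frac{CT_c}{\underline\delta}\sum_{r\ge0}\min\big(2,\sqrt{n2^{-r}}\big)\tau_{2^{r+6}}\le\frac{CT_c\hat\tau}{\underline\delta},$$
$$\int_0^t\|q\|^2ds\le\frac{CT_c}{\underline\delta}\sum_{r\ge0}2^{-r}\tau_{2^{r+6}}\le\frac{CT_c\hat\rho}{\underline\delta}.$$
In (9), the initial term and the integrals over $s\le t/2$ are exponentially small in mean square. For $s\ge t/2$ we have $\eta_s\le2\eta_t$. The Itô isometry now gives
$$\mathbb E\|x_i(t)-\bar x(t)\|^2\le C\eta_t^2\Big[M^2\Big(\int_0^t\|q\|_1ds\Big)^2+K^2\int_0^t\|q\|^2ds\Big]+o(\eta_t^2),$$
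which proves the upper bound.

*Lower bound.* Use the graph of Lemma 5 with $\varepsilon=1/(4\sqrt n)$ and an ordering to be chosen. Let $\alpha<1$ be the largest eigenvalue of $W$ on $\mathbf 1_n^\perp$, and let $\gamma$ be a corresponding eigenvector with $\|\gamma\|_\infty=M/2$. For a unit vector $z\in\mathbb R^m$, take
$$f_j(x)=\gamma_j\langle z,x\rangle+h(x),\qquad h(x)=\tfrac M2\sqrt{1+\|x\|^2},\qquad g_j(t)=Kz.$$
Assumptions 1 and 2 hold, and $f=nh$ has a unique minimizer.

Since $\sum_jq_j=0$, we may replace $\nabla h(x_j)$ in (9) by $\nabla h(x_j)-\nabla h(\bar x)$. By the upper bound, its contribution has $L^2$ norm $\mathcal O(\eta_t^2)$. Also, $\eta_{t-\sigma}/\eta_t\to1$ for fixed $\sigma$, and this ratio is at most $1+\sigma$. Consequently,
$$\eta_t^{-2}\mathbb E\|x_i(t)-\bar x(t)\|^2=\Big(\int_0^t[\Phi(t,s)\gamma]_i\,ds\Big)^2+K^2\int_0^t\|q(t,s)\|^2ds+o(1).\tag{10}$$
Let $t\to\infty$ through multiples of $T_c$, and let $G$ be the inverse of $I_n-W$ on $\mathbf 1_n^\perp$.

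First choose an ordering attaining $\tau$. Since $\Phi(T_c,s)=I_n$ for $s\ge\varepsilon T_c$,
$$\int_0^{T_c}\Phi(T_c,s)\gamma\,ds=T_c\gamma+\gamma',\qquad\gamma'\perp\mathbf 1_n,\qquad\|\gamma'\|\le2\varepsilon T_c\|\gamma\|\le MT_c/4.$$
By periodicity, $\int_0^t\Phi(t,s)\gamma\,ds\to G(T_c\gamma+\gamma')$. By (8),
$$\|G(T_c\gamma+\gamma')\|_\infty\ge\frac{MT_c/2-MT_c/4}{1-\alpha}\ge\frac{MT_c\tau}{40}.$$
So (10) gives $\mathcal D_H\ge(MT_c\tau/40)^2$.

Next choose an ordering attaining $\rho$, and put $\tilde e_i=e_i-\mathbf 1_n/n$. Keeping only the second half of each period gives
$$\lim_t\int_0^t\|q\|^2ds\ge\frac{T_c}2\sum_{l\ge0}\|W^l\tilde e_i\|^2\ge\frac{T_c}4\,\tilde e_i^TG\tilde e_i,$$
because $(1-u^2)^{-1}\ge\frac12(1-u)^{-1}$ for $0\le u<1$. Take $\zeta\perp\mathbf 1_n$ with $\zeta_j-\zeta_{j+1}=1/w_j$ for all $j$. The Cauchy–Schwarz inequality and (7) give
$$\rho^2=\langle\tilde e_1-\tilde e_n,\zeta\rangle^2\le5\rho\,(\tilde e_1-\tilde e_n)^TG(\tilde e_1-\tilde e_n).$$
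Hence $\tilde e_i^TG\tilde e_i\ge\rho/20$ for $i=1$ or $i=n$, and (10) gives $\mathcal D_H\ge K^2T_c\rho/80$. Averaging the two lower bounds finishes the proof. ∎

## V. Examples

The table lists orders of growth in $n$. For comparison, the last two columns give the familiar quantities that govern the same graph when its unit weights are constant in time.

| $H$ | $\tau$ and $\hat\tau$ | $\rho$ and $\hat\rho$ | Inverse spectral gap | Largest effective resistance |
|---|---|---|---|---|
| Path | $n^2$ | $n$ | $n^2$ | $n$ |
| Star | $n^2$ | $n$ | $1$ | $1$ |
| Square grid | $n^{3/2}$ | $n^{1/2}$ | $n$ | $\ln n$ |
| Grid, fixed $d\ge3$ | $n^{1+1/d}$ | $n^{1/d}$ | $n^{2/d}$ | $1$ |
| Bounded-degree expander | $n$ | $\ln n$ | $1$ | $1$ |
| Complete graph | $n$ | $\ln n$ | $1/n$ | $1/n$ |

For the upper bounds, suppose that $w_j=\Omega((j^*)^{1-\theta})$ for all orderings. The sum defining $\tau_N$ has at most $2N$ terms, each with $k/w_j=\mathcal O(N^\theta)$. Hence $\tau_N=\mathcal O(N^{1+\theta})$, and summing over dyadic $N$ bounds $\hat\tau$ and $\hat\rho$. We can always take $\theta=1$, and we can take $\theta=0$ for expanders and complete graphs. In the grid $\{1,\dots,\ell\}^d$, a set of $j\le n/2$ vertices has at least $j^{1-1/d}$ boundary edges [16], so $\theta=1/d$ works.

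For the lower bounds, an ordering with $\max_jw_j\le w$ gives $\tau\ge n(n-1)/(8w)$ and $\rho\ge(n-1)/w$. We have $w=1$ for a path in its natural order and for a star with its center first. The lexicographic order of the grid has $w\le n^{1-1/d}$. The last two rows follow from $\tau\ge n/8$ and $\rho\ge\ln n$.

Theorem 1 also applies to discrete gossip, because an exact pairwise average is the limit of a single link with large integrated weight. Every finite sequence of pairwise averages that includes all edges of $H$ therefore contracts the disagreement by a factor of at most $1-c/\tau$. The construction in Appendix C shows that this order is optimal.

Slow schedules can be quite ordinary. Start from $\chi_i=i$ and repeatedly average all pairs in the order
$$(1,2),(1,3),\dots,(1,n),(2,3),\dots,(n-1,n).$$
In the row picture of Appendix C, each pair is adjacent when its turn comes, and each sweep reverses the row. By (15) below, $k$ sweeps dissipate at most $kn(n-1)$ of the initial squared disagreement $n(n^2-1)/12$. At least the fraction $1-12k/(n+1)$ survives. With $1199$ agents, half of the variance remains after every pair has averaged fifty times.

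## VI. Conclusions

For fixed $\delta$, we have determined the worst-case consensus rate guaranteed by any $(\delta,T_c)$-graph up to a constant factor. A star guarantees no better order than a path, and a complete graph no better than a sparse expander. The same vertex separation numbers control the disagreement of the distributed stochastic gradient algorithm.

We have not closed the logarithmic gap in Theorem 2 for arbitrary $H$. The sharp dependence on $\delta$ as $\delta\to0$, and the rate for general $H$ when links outside $H$ are forbidden, also remain open.

## VII. Appendix

### A. Proof of Lemma 3

(a) The function $\phi(x)=\int_I(x-s)_+ds$ is convex and $C^1$, and $\phi''$ is almost everywhere the indicator of $I$. The decrease of $\sum_k\phi(\chi_k)$ over the window equals $\int_I\Delta$. Balance gives $\sum_{k,l}a_{kl}(\phi(\chi_l)-\phi(\chi_k))=0$, so
$$-\frac d{dt}\sum_k\phi(\chi_k)=\sum_{k,l}a_{kl}\big[\phi(\chi_l)-\phi(\chi_k)-\phi'(\chi_k)(\chi_l-\chi_k)\big].$$
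Every bracket is non-negative. For $\{k,l\}=\{i,j\}$, the bracket equals $\int_I|\chi_l-s|\,ds\ge|I|^2/2$. The integral of $a_{ij}+a_{ji}$ over the window is at least $\delta$, which proves (a).

(b) Put $S_0=0$ and $S_k=y_1+\dots+y_k$. These functions are continuous and non-increasing in $t$. Suppose that $y_k(t)=s$. For both $r=k-1$ and $r=k$,
$$U(s,t)=S_r(t)-rs,\qquad U(s,t_0)\ge S_r(t_0)-rs.$$
Since $U(s,\cdot)$ is non-increasing,
$$S_r(t_0)-S_r(t)\le U(s,t_0)-U(s,t)\le\Delta(s).\tag{11}$$

Fix $\theta>0$ and let $Z=\{s\in I:\Delta(s)\le\theta\}$. If $y_k$ enters $Z$, let $t^*$ be the supremum of the times in the window at which $y_k\in Z$. By (11) and continuity, each of $S_{k-1}$ and $S_k$ decreases by at most $\theta$ on $[t_0,t^*]$. So $y_k=S_k-S_{k-1}$ has total variation at most $2\theta$ there, and the indicatrix formula gives
$$\int_Z\#\{t\in[t_0,t_1]:y_k(t)=s\}\,ds\le2\theta .$$
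For each $s\in I$,
$$\sum_k\#\{t:y_k(t)=s\}=\sum_i\#\{t:\chi_i(t)=s\}\ge\nu .$$
At most $\kappa$ indices $k$ contribute, so $\nu|Z|\le2\kappa\theta$. Therefore
$$\int_I\Delta=\int_0^\infty|\{s\in I:\Delta(s)>\theta\}|\,d\theta\ge\int_0^\infty\Big(|I|-\frac{2\kappa\theta}\nu\Big)_+d\theta=\frac{\nu|I|^2}{4\kappa}.$$

Finally, an agent that never enters $I$ stays on one side of it. If $n_1$ agents stay above $I$ and $n_2$ stay below, the first $n_1$ and the last $n_2$ functions $y_k$ never enter $I$. This proves the last assertion. ∎

### B. Proof of Lemma 4

*Step 1: intervals.* Taking maxima and minima in $t$ over the window, define
$$u_i=\max_t\chi_i(t),\qquad l_i=\min\Big(\min_t\chi_i(t),\ \min_{j:\{i,j\}\in H}u_j\Big).$$
List the $2n$ endpoints of the intervals $[l_i,u_i]$ as $\xi_1\ge\dots\ge\xi_{2n}$, putting upper endpoints first in a tie. The list has the following property.

(∗) If $i=j$ or $\{i,j\}$ is an edge of $H$, then $u_j$ is listed before $l_i$.

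Call an agent *open at $p$* if its upper endpoint is among the first $p$ entries and its lower endpoint is not. Let $b_p$ be the number of such agents. Then $b_p\le p$ and $|b_{p+1}-b_p|=1$. By (∗) and connectivity, $b_p\ge1$ for $1\le p<2n$.

*Step 2: dissipation in a block.* Suppose that $p\le e<p'$ and $p'-p-1\le b_e/2$. We claim that
$$\int_{\xi_{p'}}^{\xi_p}\Delta\ge\frac{\underline\delta}{48}(\xi_p-\xi_{p'})^2.\tag{12}$$
We may assume that $I=(\xi_{p'},\xi_p)$ is non-empty. At most $b_e/2$ agents have an endpoint listed strictly between places $p$ and $p'$. The interval of any other agent contains $I$ if that agent is open at $e$, and misses $I$ otherwise. Hence at least $b_e/2$ intervals contain $I$, and at most $3b_e/2$ agents enter $I$.

Suppose that an agent $i$ whose interval contains $I$ stays above the midpoint of $I$. By the definition of $l_i$, it has a neighbor $j$ with $u_j\le\xi_{p'}$. Lemma 3(a), applied to the lower half of $I$, gives $\int_I\Delta\ge\delta|I|^2/8$.

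Otherwise, at least $b_e/2$ agents take every value in the upper half of $I$. Lemma 3(b) with $\nu=b_e/2$ and $\kappa=3b_e/2$ gives $\int_I\Delta\ge|I|^2/48$. This proves (12).

*Step 3: comparison with orderings.* We claim that
$$P\sum_{p=P}^N\frac1{b_p}\le24\tau_N\qquad(1\le P\le N\le n).\tag{13}$$
Let $\pi$ order the agents by the appearance of their upper endpoints. Let $\pi'$ be the reverse of the order in which their lower endpoints appear. The first $p$ entries contain $k_p=(p+b_p)/2$ upper endpoints and $k_p'=(p-b_p)/2$ lower endpoints.

The indices with $b_p\ge p/2$ contribute at most $2N$ to the left side of (13). For any other index, $k_p$ and $k_p'$ lie in $[p/4,3p/4]$. Thus both $j=k_p$ and $j=n-k_p'$ satisfy $\lceil P/4\rceil\le j^*\le N$.

By (∗), no edge joins an agent with both endpoints among the first $p$ entries to an agent with neither. Every agent counted by $w_{k_p}(\pi)$ or by $w_{n-k_p'}(\pi')$ is therefore open at $p$, so
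$$w_{k_p}(\pi)\le b_p,\qquad w_{n-k_p'}(\pi')\le b_p.$$
The map $p\mapsto k_p$ is injective on the places occupied by upper endpoints, and $p\mapsto k_p'$ is injective on the other places. So the indices with $b_p<p/2$ contribute at most $2P\tau_N/\lceil P/4\rceil\le8\tau_N$. Together with (2), this proves (13).

*Step 4: Hardy's inequality.* Fix $N\le n$. Set $p_1=1$ and
$$p_{r+1}=\min\big(p_r+\lceil b_{p_r}/2\rceil,\ N+1\big),$$
stopping when $p_{R+1}=N+1$. Put $\mu_r=p_{r+1}-p_r$ and $d_r=\xi_{p_r}-\xi_{p_{r+1}}$. By (12) and (6), $\sum_rd_r^2\le24D/\underline\delta$.

We have $\mu_1+\dots+\mu_r=p_{r+1}-1\le3p_r/2$. For $r<R$, the block $p_r\le p<p_{r+1}$ has at least $b_{p_r}/2$ indices, each with $b_p\le3b_{p_r}/2$. It therefore contributes at least $1/3$ to $\sum_p1/b_p$. By (13) and (2),
$$(\mu_1+\dots+\mu_r)(R-r+1)\le\frac{3p_r}2\Big(1+3\sum_{p=p_r}^N\frac1{b_p}\Big)\le120\tau_N .$$
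For $p$ in the $r$th block, $0\le\xi_p-\xi_{N+1}\le\sum_{s\ge r}d_s$. Lemma 1 now gives
$$\sum_{p=1}^N(\xi_p-\xi_{N+1})^2\le C\tau_ND/\underline\delta.\tag{14}$$

*Step 5: proof of (a).* Property (∗) and inequality (12) are preserved when the list is read backwards and the roles of upper and lower endpoints are exchanged. Steps 3 and 4 thus also give $\sum_{p>n}(\xi_n-\xi_p)^2\le C\tau D/\underline\delta$. Since $\chi_i(t_0)\in[l_i,u_i]$,
$$V\le\sum_i(\chi_i(t_0)-\xi_n)^2\le\sum_{p=1}^{2n}(\xi_p-\xi_n)^2\le C\tau D/\underline\delta .$$

*Step 6: proof of (b).* For $N\ge n$, this is (a). Let $N<n$ and put $s=\xi_{N+1}\ge0$.

Suppose first that $s\le V/4$. Since $(x-s)_+^2\ge x^2-2sx$ for $x\ge0$,
$$\frac V2\le\|\chi(t_0)\|^2-2s\le\sum_i(\chi_i(t_0)-s)_+^2\le\sum_{p=1}^N(\xi_p-s)^2,$$
and (14) proves the claim.

Otherwise, $s>V/4\ge8/N$. At least half of the first $N+1$ entries are upper endpoints, so at least $N/2$ agents have $u_i\ge s$. Since $\chi(t)$ is a probability vector, at each time fewer than $2/s<N/4$ agents exceed $s/2$. Hence at least $N/4$ agents take every value in $(s/2,s)$, and at most $N/4$ of the functions $y_k$ enter this interval. Lemma 3(b), (6) and (2) give
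$$D\ge\frac{s^2}8\ge\frac V{4N}\ge\frac V{32\tau_N}.\qquad∎$$

### C. Proof of Lemma 5

Place the agents in a row, in the order $1,\dots,n$, with values $\zeta_1,\dots,\zeta_n$. In a *move at $j$*, the agents in places $j$ and $j+1$ average their values and then exchange places.

The two values are equal after averaging, so the exchange does not affect the list of values read along the row. That list is simply multiplied by the orthogonal projection $A_j$ that averages coordinates $j$ and $j+1$. Let $P$ be the linear map that moves at $j_1,\dots,j_R$ induce on the agents' values. Then $P\zeta$ is a permutation of $A_{j_R}\cdots A_{j_1}\zeta$, and Lemma 2 gives
$$\|\zeta\|^2-\|P\zeta\|^2\le2\sum_{r=1}^R(\zeta_{j_r}-\zeta_{j_r+1})^2.\tag{15}$$

Take in turn each agent $k$ that has an $H$-neighbor with a larger label, and let $k'$ be its largest neighbor. Perform the moves at $k,\dots,k'-1$, followed by the moves at $k'-1,\dots,k$. During this round trip, agent $k$ averages with each of $k+1,\dots,k'$, and the row returns to its original order. Thus every edge of $H$ is used.

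There are exactly $2w_j(\pi)$ moves at $j$, so (15) becomes
$$\zeta^T(I_n-P^TP)\zeta\le4\sum_jw_j(\pi)(\zeta_j-\zeta_{j+1})^2.\tag{16}$$

Let $Q$ be the projection that averages a given pair of agents. Activating only their undirected link, with integrated weight $\omega$, produces the symmetric transition matrix $Q+e^{-2\omega}(I_n-Q)$. Replace each average in $P$ by such a matrix, and call the product $P_\omega$.

Activate these links in order and then in reverse order, all within $[0,\varepsilon T_c)$, and repeat with period $T_c$. For $\omega\ge\delta$, the resulting graph is $H$-admissible, and $W=P_\omega^TP_\omega$. As $\omega\to\infty$, we have $W\to P^TP$. The right side of (16) is positive definite on $\mathbf 1_n^\perp$, and both sides of (7) are unchanged when a constant vector is added to $\zeta$. Hence (7) holds for all sufficiently large $\omega$. ∎
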